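\documentclass{article}
\usepackage[letterpaper, margin=1.4in]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\V}{\overline{V}}
\newcommand{\Rb}{\overline{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Finite Convergence for the Regularized Decomposition of Multistage Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self--contained proof of a theorem of Asamov and Powell: stochastic dual dynamic programming with a vanishing quadratic penalty in the forward pass almost surely finds an optimal policy in finitely many iterations. The resource state enters each stage problem only through its right--hand side. Finitely many cuts and finitely many descent directions therefore serve all states, and the theorem reduces to one chain of inequalities and one expectation. The argument covers both stagewise independent and Markov uncertainty.
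\end{abstract}

\section{Introduction}
Planning problems with many periods, such as the operation of reservoirs and batteries, are often solved by Stochastic Dual Dynamic Programming (SDDP). We consider models with
\begin{enumerate*}[label=\itshape\roman*\upshape)]
\item a finite horizon;
\item finitely many outcomes in each period;
\item linear costs and constraints.
\end{enumerate*}

Asamov and Powell \cite{AP} stabilized SDDP on such models with a quadratic penalty that pulls each resource state towards an incumbent. Their main theorem \cite[Theorem 6]{AP} asserts finite convergence, with probability one, whenever the penalty coefficients tend to zero. Its proof quotes a lemma on the finiteness of the cuts, waits for the approximations to stop changing, and assumes that they are not optimal. It then extracts a smallest positive error, carries that error back to the first stage, compares it with the penalty, and searches forward again for a stage that yields a contradiction. The delicate point is that the regularized trial points need not be vertices, and can keep moving after the cuts have settled. Both the errors at those points and the path that exposes them may thus change with the iteration.

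The proof below
\begin{enumerate*}[label=\itshape\roman*\upshape)]
\item examines a single iteration, so it needs neither a stabilization time nor a limiting policy;
\item asks only whether an error is zero, so no error is estimated or carried between stages;
\item uses no outside result beyond basic linear programming;
\item shows that the policy which the algorithm actually executes, penalty included, becomes exactly optimal.
\end{enumerate*}
Sections \ref{s:problem} and \ref{s:sddp} fix the notation. The proof consists of Lemma \ref{l:cuts}, Lemma \ref{l:penalty} and the three paragraphs after Theorem \ref{t:main}.

\section{Literature Review}
SDDP is due to Pereira and Pinto \cite{PP}. Its finite convergence without regularization was established by Philpott and Guan \cite{PG} and by Shapiro \cite{Sh}; see also Bandarra and Guigues \cite{BG}. Lemma \ref{l:cuts} comes from \cite{PG,Sh}, and we reprove it. The device of looking at the last stage with an error also belongs to this line of work and appears in \cite{AP}. For the regularized method, Guigues, Lejeune and Tekaya \cite{GLT} treat nonlinear convex problems by Lipschitz and compactness arguments, and obtain convergence in the limit.

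Mangasarian and Meyer \cite{MM} showed that a small perturbation of the objective of a linear program merely selects among its optimal solutions. Related results include the finite termination of the proximal point method on polyhedral problems \cite{Ro} and the exact regularization theory of Friedlander and Tseng \cite{FT}. Van Ackooij, de Oliveira and Song \cite{AOS} use this circle of ideas to design a different regularized forward pass. Lemma \ref{l:penalty} is a form of the Mangasarian--Meyer principle that is uniform in the right--hand side, and we prove it directly.

Finally, bounding from below the probability that an iteration makes progress is a feature of the complexity analysis of Lan \cite{La}, and Lecl\`ere \cite{Le} sums the expected progress against a bounded potential. Those papers bound the work needed for a prescribed positive accuracy. We use the same kind of accounting, with the number of distinct cuts as the potential. The individual ideas are thus known, and our contribution is the short route through them to the theorem of \cite{AP}.

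\section{Problem Formulation}
\label{s:problem}
Let $\Omega=\Omega_1\times\dots\times\Omega_T$ be a finite set of paths $\omega=(\omega_1,\dots,\omega_T)$. Until Section \ref{s:markov} the components $\omega_t$ are independent. The data $(A_t,B_t,b_t,c_t)$ of stage $t$ are functions of $\omega_t$, where $\omega_0$ is a fixed dummy outcome. A decision $x_t$ leaves the post--decision resource state $R_t=B_tx_t$ (written $R^x_t$ in \cite{AP}), and $R_{-1}=0$. In the state $S_t=(R_{t-1},\omega_t)$ the feasible decisions are
\[
\X_t(S_t)=\{x\ge 0:\ A_tx=b_t-R_{t-1}\}.
\]
A \emph{policy} chooses each $x_t\in\X_t(S_t)$ as a function of $\omega_1,\dots,\omega_t$. We seek a policy that solves
\begin{equation}
\label{eq:problem}
\min\ \E\Big[\sum_{t=0}^T\langle c_t,x_t\rangle\Big].
\end{equation}
A state is \emph{reachable} if some policy visits it on some path. As in \cite{AP}, we assume relatively complete recourse and bounded feasible sets: $\X_t(S_t)$ is nonempty and bounded at every reachable state. The bound is then uniform. Indeed, the feasible sequences $(x_0,\dots,x_T)$ along a path form a polyhedron, and the first nonzero block of a recession direction of this polyhedron would be a recession direction of some $\X_t(S_t)$.

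For a function $V$ of the resource state, write
\[
\M_tV(S_t)=\min_{x\in\X_t(S_t)}\{\langle c_t,x\rangle+V(B_tx)\},
\]
with $\min\emptyset=+\infty$. The operator $\M_t$ is monotone in $V$. The optimal value functions are the polyhedral functions given by $V_T^*=0$ and
\begin{equation}
\label{eq:bellman}
V^*_{t-1}(R)=\sum_{\omega_t\in\Omega_t}\Pb(\omega_t)\,\M_tV_t^*(R,\omega_t).
\end{equation}
By telescoping, the expected cost of a policy exceeds $\M_0V_0^*(S_0)$ by the expected sum of the nonnegative terms $\langle c_t,x_t\rangle+V_t^*(R_t)-\M_tV_t^*(S_t)$. Hence, when all paths have positive probability, a policy is optimal if and only if its decision attains $\M_tV_t^*(S_t)$ at every state that it visits.

\section{Stochastic Dual Dynamic Programming}
\label{s:sddp}
SDDP maintains a finite set $\Hc_t$ of affine functions $h(R)=\alpha_h+\langle\beta_h,R\rangle$, called \emph{cuts}, for each stage, with $\Hc_T=\{0\}$. Cuts are never removed, and $\V_t^k$ denotes the maximum of the cuts in $\Hc_t$ at the end of iteration $k$. With these cuts, $\M_t\V^k_t(R,\omega_t)$ is the value of the linear program
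\[
\min\{\langle c_t,x\rangle+\theta:\ A_tx=b_t-R,\ \ x\ge0,\ \ \theta-\langle\beta_h,B_tx\rangle\ge\alpha_h\ \text{ for } h\in\Hc_t\}.
\]
After splitting $\theta$ and adding slack variables, this program and its dual read
\begin{equation}
\label{eq:lp}
\min\{\langle g,y\rangle:\ Gy=r(R),\ y\ge0\},\qquad
\max\{\langle\mu,r(R)\rangle:\ G^\top\mu\le g\}.
\end{equation}
The matrix $G$, the vector $g$ and the affine map $r(R)=(b_t-R,(\alpha_h)_{h\in\Hc_t})$ are determined by $t$, $\omega_t$ and $\Hc_t$. In particular, \emph{$G$ and $g$ do not depend on $R$}. (Storing a cut more than once would make no difference below, since a dual basic solution gives positive weight to at most one copy.)

Given a trial point $R^k_{t-1}$, the backward pass finds an optimal dual solution $\mu_{\omega_t}$ of (\ref{eq:lp}) at $R=R^k_{t-1}$ for each $\omega_t$, and adds to $\Hc_{t-1}$ the cut
\begin{equation}
\label{eq:cut}
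h^k_{t-1}(R)=\sum_{\omega_t\in\Omega_t}\Pb(\omega_t)\,\langle\mu_{\omega_t},r_{\omega_t}(R)\rangle.
\end{equation}
Weak and strong duality give
\begin{equation}
\label{eq:tight}
h^k_{t-1}(R)\le\sum_{\omega_t\in\Omega_t}\Pb(\omega_t)\,\M_t\V_t^k(R,\omega_t),
\quad\text{with equality at }R=R^k_{t-1}.
\end{equation}
The approximations increase with $k$, so the same upper bound holds for all earlier cuts. Backward induction on $t$ and (\ref{eq:bellman}) then yield the usual lower--bounding property
\begin{equation}
\label{eq:valid}
\V^k_{t-1}(R)\le\sum_{\omega_t\in\Omega_t}\Pb(\omega_t)\,\M_t\V_t^k(R,\omega_t)\le V^*_{t-1}(R).
\end{equation}

\section{Quadratic Regularization}
\label{s:reg}
Fix coefficients $\varrho^k\ge0$ and symmetric matrices $Q_t\succeq0$. The last stage is not penalized, so we put $Q_T=0$. At iteration $k\ge1$, the forward pass of \cite{AP} chooses
\begin{equation}
\label{eq:forward}
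x_t\in\argmin_{x\in\X_t(S_t)}\big\{\langle c_t,x\rangle+\V_t^{k-1}(B_tx)+\varrho^kq_t^k(x)\big\},
\end{equation}
where $q_t^k(x)=\frac12\langle B_tx-\Rb_t^{k-1},Q_t(B_tx-\Rb_t^{k-1})\rangle$ and $\Rb_t^{k-1}$ is the incumbent. Algorithm \ref{a:1} restates their method.

\begin{algorithm}[ht]
\caption{Regularized SDDP \cite{AP}}
\label{a:1}
\begin{algorithmic}[1]
\STATE Start with $\Hc_T=\{0\}$ and $\Hc_t=\emptyset$ for $t<T$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a path $\omega^k$ from $\Pb$, independently of the past.
\STATE \emph{Forward pass.} For $t=0,\dots,T$, choose $x_t^k$ by (\ref{eq:forward}) in the state $(R^k_{t-1},\omega^k_t)$, and put $R_t^k=B_tx_t^k$. If $k=0$, minimize $\langle c_t,x\rangle$ alone.
\STATE \emph{Backward pass.} For $t=T,\dots,1$, add the cut (\ref{eq:cut}) to $\Hc_{t-1}$.
\STATE Put $\Rb_t^k=R_t^k$ for all $t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties in (\ref{eq:forward}) may be broken by any rule that depends on earlier iterations and on the outcomes up to stage $t$. This is the measurability convention of \cite{AP}; a randomized rule is covered by conditioning on its independent seed. The forward pass of iteration $k$ thus defines a policy $\pi^k$ on all of $\Omega$. This policy is determined by $\omega^0,\dots,\omega^{k-1}$, and the algorithm evaluates it along $\omega^k$.

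\begin{lemma}
\label{l:cuts}
If the backward pass uses dual basic solutions, then the cuts of each stage lie in a finite set that does not depend on the samples.
\end{lemma}
\begin{proof}
This is true at stage $T$. If it is true at stage $t$, then there are finitely many possible pairs $(\omega_t,\Hc_t)$, hence finitely many triples $(G,g,r)$. Each system $G^\top\mu\le g$ has finitely many basic solutions, so (\ref{eq:cut}) can produce only finitely many cuts at stage $t-1$.
\end{proof}

\begin{lemma}
\label{l:penalty}
If in addition $\varrho^k\to0$, then there is a deterministic $k_0\ge1$ such that, for every $k\ge k_0$ and every reachable state $S_t$, each solution of (\ref{eq:forward}) attains $\M_t\V_t^{k-1}(S_t)$.
\end{lemma}
\begin{proof}
For each of the finitely many possible pairs $(G,g)$ and each set $Z$ of coordinates, fix one solution $d$ of
\begin{equation}
\label{eq:direction}
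Gd=0,\qquad\langle g,d\rangle=-1,\qquad d_i\ge0\ \text{ for } i\in Z,
\end{equation}
if there is one. Let $D$ bound the norms of these finitely many vectors. Feasible decisions and incumbents are uniformly bounded, so $\|\nabla q_t^k\|\le L$ at all feasible decisions, for some constant $L$. Choose $k_0$ so that $\varrho^kLD<1$ for all $k\ge k_0$.

In the variables of (\ref{eq:lp}), problem (\ref{eq:forward}) minimizes $\langle g,y\rangle+\varrho^kq_t^k(x)$, where $x$ is a block of $y$. Suppose that a feasible $y$ is not optimal for the linear program, so that some feasible $y'$ has $\langle g,y'\rangle<\langle g,y\rangle$. A positive multiple of $y'-y$ solves (\ref{eq:direction}) with $Z=\{i:y_i=0\}$, so a vector $d$ was fixed for this $Z$. Small steps from $y$ along $d$ are feasible, and the penalized objective has derivative at most $-1+\varrho^kLD<0$ in that direction. Hence $y$ does not solve the penalized problem either.
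\end{proof}

The following is the optimality criterion of \cite[Definition 5]{AP}, with the policy that generates the states made explicit.

\begin{definition}
\label{d:optimal}
The approximations $\V^k_0,\dots,\V^k_T$ are \emph{optimal along a policy} if the states $S_t(\omega)$ of that policy satisfy
\begin{equation}
\label{eq:optimal}
\M_t\V_t^k(S_t(\omega))=\M_tV_t^*(S_t(\omega))\qquad\text{for all }\omega\in\Omega,\ t=0,\dots,T.
\end{equation}
\end{definition}

\begin{theorem}[Asamov and Powell]
\label{t:main}
Assume relatively complete recourse, and suppose that
\begin{enumerate}[itemsep=0pt]
\item $\V_T^k=V_T^*$ for all $k$;
\item the backward pass uses dual basic optimal solutions;
\item $p:=\min_{\omega\in\Omega}\Pb(\omega)>0$;
\item $\varrho^k\ge0$ and $\varrho^k\to0$;
\item each set $\X_t(S_t)$ is bounded.
\end{enumerate}
Then, with probability one, for all but finitely many iterations $k$ of Algorithm \ref{a:1}, the policy $\pi^k$ is optimal for (\ref{eq:problem}) and the approximations $\V_t^k$ are optimal along it.
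\end{theorem}

\begin{proof}
Fix $k\ge k_0$, and let $S_t(\omega)$, $x_t(\omega)$ and $R_t(\omega)$ be the states, decisions and resources of $\pi^k$. Call a pair $(t,\omega)$ \emph{exact} if $\V_t^{k-1}(R_t(\omega))=V_t^*(R_t(\omega))$. At an exact pair, Lemma \ref{l:penalty} and $\V_t^{k-1}\le\V_t^k\le V_t^*$ give
\begin{equation}
\label{eq:chain}
\begin{split}
\M_tV_t^*(S_t)&\le\langle c_t,x_t\rangle+V_t^*(R_t)=\langle c_t,x_t\rangle+\V_t^{k-1}(R_t)\\
&=\M_t\V_t^{k-1}(S_t)\le\M_t\V_t^k(S_t)\le\M_tV_t^*(S_t),
\end{split}
\end{equation}
whichever path is drawn at iteration $k$. Equality holds throughout, so $x_t$ attains $\M_tV_t^*(S_t)$ and (\ref{eq:optimal}) holds at $S_t$. Both conclusions of the theorem therefore hold outside the event $E_k$ that some pair is not exact.

On $E_k$, choose an inexact pair $(t,\omega)$ with $t$ as large as possible, and write $R=R_t(\omega)$. Then $t<T$, and (\ref{eq:chain}) applies at all states that $\pi^k$ visits at stage $t+1$. These include $(R,\xi)$ for every $\xi\in\Omega_{t+1}$. If $\omega^k=\omega$, then $R$ is the trial point at stage $t$, and (\ref{eq:tight}), (\ref{eq:chain}) and (\ref{eq:bellman}) give
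\begin{equation}
\label{eq:new}
h_t^k(R)=\sum_{\xi\in\Omega_{t+1}}\Pb(\xi)\,\M_{t+1}\V_{t+1}^k(R,\xi)=V_t^*(R)>\V_t^{k-1}(R).
\end{equation}
In that case $h_t^k$ is a new cut.

The event $E_k$ and the chosen path $\omega$ are determined before $\omega^k$ is drawn, and $\omega^k=\omega$ has conditional probability at least $p$. If $N$ is the sum of the sizes of the sets in Lemma \ref{l:cuts}, then
\[
p\sum_{k\ge k_0}\Pb(E_k)\le\sum_{k\ge k_0}\Pb(\text{iteration $k$ adds a new cut})\le N.
\]
The number of events $E_k$ that occur has expectation at most $N/p$, and so it is finite with probability one.
\end{proof}

The definition in \cite{AP} does not say which decisions generate the states $S_t(\omega)$. The next two remarks, which the proof above does not use, settle the other readings.

\begin{remark}[Other optimal policies]
\label{r:every}
Once (\ref{eq:optimal}) holds at $S_0$, it holds along \emph{every} optimal policy. Indeed, suppose that it holds at $S_t$ with $t<T$, and that $x_t$ attains $\M_tV_t^*(S_t)$. Then
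\[
\langle c_t,x_t\rangle+\V_t^k(R_t)\ge\M_t\V_t^k(S_t)=\langle c_t,x_t\rangle+V_t^*(R_t).
\]
Both inequalities in (\ref{eq:valid}), taken at stage $t+1$ with $R=R_t$, must be equalities. Since the weights are positive, (\ref{eq:optimal}) holds at every successor state $(R_t,\xi)$.
\end{remark}

\begin{remark}[Arbitrary states]
One cannot require (\ref{eq:optimal}) at all reachable states, or even along all minimizers of the unpenalized stage problems. Take a deterministic problem with $T=2$, $Q_0=Q_1=1$ and $\varrho^k>0$. Stage 0 chooses $R_0\in[1,3]$ and stage 1 sets $R_1=R_0$, both at no cost. Stage 2 minimizes $v\in[0,1]$ subject to $v\ge R_1-2$. If the first forward pass picks $R_0=1$, then every cut is zero and every later pass picks $R_0=1$, which is optimal. Without the penalty, $R_0=3$ also solves the approximate problem at stage 0. It leads to a state at stage 1 where the two sides of (\ref{eq:optimal}) are $0$ and $1$.
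\end{remark}

\begin{remark}[Other incumbents]
The proof uses only that the incumbents stay in a fixed bounded set and are determined by earlier iterations. Theorem \ref{t:main} holds for every such choice.
\end{remark}

\section{Markov Uncertainty}
\label{s:markov}
Now let $(\omega_t)$ be a Markov chain, and let $\Omega$ be the set of its paths of positive probability. The law of $\omega_{t+1}$ given the past is $\Pb(\,\cdot\,|I_t)$, where the post--decision information state $I_t$ is a function of $\omega_t$. The second algorithm of \cite{AP} keeps a set of cuts $\Hc_t(I)$, and an approximation $\V^k_t(\cdot,I)$ of $V_t^*(\cdot,I)$, for each value $I$ of $I_t$. The stage problem for $\omega_t$ uses the cuts in $\Hc_t(I_t(\omega_t))$. The backward pass solves this problem at the trial point for every $\omega_t$, so the recourse and boundedness assumptions are understood to cover all these problems. It then adds to each $\Hc_{t-1}(I)$ the cut (\ref{eq:cut}) with weights $\Pb(\omega_t|I)$.

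\begin{theorem}[{\cite[Theorem 7]{AP}}]
Under the assumptions of Theorem \ref{t:main}, its conclusions also hold for the Markov version of the method.
\end{theorem}
\begin{proof}
Relations (\ref{eq:bellman}), (\ref{eq:tight}) and (\ref{eq:valid}) hold for each $I$ with the weights $\Pb(\omega_t|I)$. There are finitely many such weight vectors, so the induction in Lemma \ref{l:cuts} gives a finite set of possible cuts for each $(t,I)$. Let $N$ be the sum of their sizes. Lemma \ref{l:penalty} is unchanged.

Call $(t,\omega)$ exact if $\V_t^{k-1}$ and $V_t^*$ agree at $(R_t(\omega),I_t(\omega_t))$. Then (\ref{eq:chain}) holds as before. For an inexact pair with largest $t$, put $I=I_t(\omega_t)$. Every $\xi$ with $\Pb(\xi|I)>0$ follows $\omega_1,\dots,\omega_t$ on some path of $\Omega$, so $\pi^k$ visits $(R_t(\omega),\xi)$. Hence, if $\omega^k=\omega$, then (\ref{eq:new}) holds with weights $\Pb(\xi|I)$, and $\Hc_t(I)$ receives a new cut. The final count is the same.
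\end{proof}

\section{Conclusion}
Finite convergence of regularized SDDP has a short explanation. A small enough penalty cannot offset any of a finite list of descent directions, so from a deterministic iteration onward it only breaks ties. After that, every iteration with a suboptimal policy adds a new cut with probability at least $p$, and there are at most $N$ cuts to add. The constants $k_0$ and $N/p$ can be very large. Finding useful bounds on them for structured models, such as storage networks, is a natural next step.

\end{document}
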